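\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Sharp Eradication Thresholds for Heterogeneous Mutating Epidemic Processes over Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a discrete-time SIS (susceptible-infected-susceptible) model over undirected graphs, in which agent-dependent infection rates switch arbitrarily fast within a compact set of strains. Let $R$ be the largest reproduction number of a constant mixture of strains on any admissible graph. We determine how small $R$ must be to guarantee global exponential stability (GES) of the healthy state, uniformly in the numbers of agents and strains.
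For a common constant healing rate $\delta$ and sampling parameter $h$, the threshold is $1-h\delta/2$ on a fixed graph and $1/2$ on time-varying graphs. In continuous time, with such a healing rate and a fixed graph, $R<1$ is necessary and sufficient.
For constant healing rates that differ by a factor $K\to\infty$, the two thresholds are asymptotic to $4/(\pi\sqrt{\ln K})$ and $1/\sqrt{\ln K}$. If the healing rates mutate too, they have order $(\ln K)/K$ and $\sqrt{\ln K}/K$.
Periodic examples show that all six bounds are sharp, the last two up to constants. The first example has two agents. The others use large networks and sufficiently small $h$.
\end{abstract}

\section{Introduction}

Diseases such as influenza and the common cold infect the same population repeatedly, and the pathogens change as they circulate. A mutation need not affect everyone equally: a new strain may infect one group more easily and another less easily. A succession of strains can then sustain an epidemic that none of them could sustain alone. This paper determines how large that effect can be when contacts are reciprocal.

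Time-varying networked SIS models have been analyzed in continuous time \cite{pare18,aitrami} and in discrete time \cite{bokharaie,gracy,source}. Our starting point is the work of Par\'e, Gracy, Sandberg and Johansson \cite{source}. They prove GES of the healthy state from a pointwise spectral condition in two cases: undirected graphs on which all agents share one infection rate \cite[Theorem~1]{source}, and slowly varying parameters \cite[Theorem~2]{source}. We ask how far the first result extends to heterogeneous infection rates with \emph{no} limit on the speed of variation.

The pointwise condition itself does not extend, since positive systems with stable frozen matrices can be unstable \cite{aitrami,mier}. The joint spectral radius and the joint Lyapunov exponent give exact criteria \cite{bokharaie,aitrami}, but they involve all switching sequences. The natural time-invariant test is stability of every \emph{convex combination} of the modes. For continuous-time positive systems this test was conjectured to be sufficient. It is sufficient in dimension two \cite{gurvits}, but fails from dimension three on \cite{gurvits,fainshil}. In discrete time it is exact when the rows vary independently \cite{bn09}, while the general comparison in \cite{bn05} loses a factor equal to the number of modes. The dependence of the static reproduction number on heterogeneous rates is studied in \cite{ddz}.

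We show that on undirected graphs the loss in the convex hull test is bounded independently of the numbers of agents and strains, and we find its worst-case size. To our knowledge, neither these bounds nor the exactness result in Corollary~\ref{cor:ct} were known.

\subsection*{Paper Contributions}
Table~\ref{tab} lists the thresholds. For comparison, with homogeneous infection rates $R<1$ always suffices, by \cite[Theorem~1]{source}.
\begin{enumerate}
\item[i)] We prove GES below each threshold (Theorems~\ref{thm:common}--\ref{thm:mut}). For a fixed graph and a common constant healing rate, the convex hull test is exact in continuous time, in every dimension (Corollary~\ref{cor:ct}).
\item[ii)] We construct periodic epidemics that match each threshold (Theorems~\ref{thm:two}--\ref{thm:mutlow}). We also show that on directed graphs no positive threshold is independent of the number of agents.
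\end{enumerate}

\begin{table}[t]
\centering
\caption{Thresholds for $R$ over undirected graphs. Each is a worst case over all network sizes and, except for the first, over $h$. The last two rows are for $K\to\infty$.}
\label{tab}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{l|c|c}
Healing rates & Fixed graph & Varying graph\\ \hline
common, constant & $1-h\delta/2$ & $1/2$\\
unequal, constant & $\frac{4/\pi+o(1)}{\sqrt{\ln K}}$ & $\frac{1+o(1)}{\sqrt{\ln K}}$\\
unequal, mutating & $\Theta\big(\frac{\ln K}{K}\big)$ & $\Theta\big(\frac{\sqrt{\ln K}}{K}\big)$
\end{tabular}
\end{table}

\subsection*{Paper Outline}
Section~\ref{sec:prob} sets up the model and the tools. Section~\ref{sec:stab} gives the sufficient conditions, and Section~\ref{sec:low} the matching constructions. Section~\ref{sec:con} lists some open questions. The two longer proofs are in the Appendix.

\subsection*{Notations}
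We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, and $\conv$ for the convex hull. Inequalities between vectors or matrices are entrywise. The Euclidean norm and induced operator norms are written $\|\cdot\|$. For a sequence of vectors, $\|u\|_2^2=\sum_k\|u(k)\|^2$, with inner product $\langle\cdot,\cdot\rangle$.

\section{Problem Formulation}\label{sec:prob}

Let $x_i\in[0,1]$ be the infection level of agent $i\in[n]$, and let $X=\diag(x)$. The infection rates, healing rates and contact weights form the matrices $B=\diag(\beta_i)$, $D=\diag(\delta_i)$ and $A=[a_{ij}]$. The continuous-time model is
\begin{equation}\label{eq:ct}
\dot x=\big((I-X)B(t)A(t)-D(t)\big)x,
\end{equation}
and the model of \cite{source} is its Euler discretization
\begin{equation}\label{eq:dt}
x(k+1)=x(k)+h\big((I-X(k))B(k)A(k)-D(k)\big)x(k).
\end{equation}
We call a pair $(B,D)$ a \emph{strain}. Given a set $\cS$ of strains and a set $\cA$ of contact matrices, a \emph{schedule} is any sequence with $(B(k),D(k))\in\cS$ and $A(k)\in\cA$. The graph is \emph{fixed} if $\cA$ has one element.

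\begin{assum}\label{as:1}
The sets $\cS$ and $\cA$ are compact. All their elements satisfy $\beta_i\ge0$, $a_{ij}\ge0$, $0<h\delta_i\le1$ and $h\beta_i\sum_ja_{ij}\le1$.~$\blacksquare$
\end{assum}
\begin{assum}\label{as:2}
Every $A\in\cA$ is symmetric.~$\blacksquare$
\end{assum}

Let $\delta_{\min}$ and $\delta_{\max}$ be the extreme healing rates over all agents and strains, and set $K=\delta_{\max}/\delta_{\min}$. Define
\begin{equation}\label{eq:R}
R=\max\{\rho(D^{-1}BA):(B,D)\in\conv\cS,\ A\in\cA\}.
\end{equation}
Thus $R$ involves only time-invariant epidemics. It pairs every mixture of strains with every graph, and it can be much larger than the reproduction number of any single strain.

\begin{defn}
The healthy state is \emph{GES} if there are $\alpha>0$ and $\omega\in(0,1)$ such that $\|x(k)\|\le\alpha\omega^k\|x(0)\|$ for all $k$, all schedules and all $x(0)\in[0,1]^n$. The virus \emph{persists} if, for some periodic schedule and some $\epsilon>0$, every $x(0)\in(0,1)^n$ gives $\limsup_k\|x(k)\|_\infty\ge\epsilon$.
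\end{defn}

For each class of systems in Table~\ref{tab} we have two objectives:
\begin{enumerate}
\item[(i)] Find $r$ such that $R<r$ implies GES throughout the class.
\item[(ii)] Show that $r$ cannot be increased.
\end{enumerate}

\subsection*{Preliminaries}
The linearization of \eqref{eq:dt} at the healthy state is
\begin{equation}\label{eq:lin}
z(k+1)=M(k)z(k),
\end{equation}
where $M(k)=I-hD(k)+hB(k)A(k)\ge0$. We take $z(0)\ge0$ throughout. The first lemma collects standard facts; compare \cite{aitrami}.

\begin{lem}\label{lem:lin}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[i)] The healthy state is GES if and only if \eqref{eq:lin} is exponentially stable, uniformly over schedules.
\item[ii)] If $\rho(M(N-1)\cdots M(0))>1$ for some schedule and some $N$, then the virus persists.
\item[iii)] If $R>1$, then the virus persists.~$\blacksquare$
\end{enumerate}
\end{lem}
\textit{Proof:} For $x(k)\in[0,1]^n$ we have
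\[
(1-\|x(k)\|_\infty)M(k)x(k)\le x(k+1)\le M(k)x(k)
\]
and $x_i(k+1)\le x_i(k)+(1-x_i(k))\|x(k)\|_\infty$. So $[0,1]^n$ and $[0,1)^n$ are invariant. The upper bound gives one direction of i). The other follows by taking $x(0)=\epsilon z(0)$ and letting $\epsilon\to0$.

For ii), repeat the $N$ steps periodically. Let $v\ge0$ be a left Perron vector of the product, with eigenvalue $\lambda>1$, and choose $\epsilon\in(0,1)$ with $(1-\epsilon)^N\lambda>1$. By the lower bound, $v^\top x(mN)>0$ for all $m$. If $\|x(k)\|_\infty<\epsilon$ for all large $k$, this quantity diverges, which is impossible.

For iii), a Perron vector of a maximizer in \eqref{eq:R} shows that some convex combination $\bar M$ of admissible matrices $M$ has $\rho(\bar M)>1$. Then $\operatorname{tr}\bar M^N>n$ for some $N$. This trace is an average of traces of admissible products, so ii) applies to one of them.~$\square$

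Next we rewrite \eqref{eq:lin} as a renewal equation. Let $\bar D=D$ if all strains have the same $D$, and $\bar D=\delta_{\max}I$ otherwise. Put
\begin{align*}
C(k)&=\bar D^{-1}B(k),\qquad
\Phi(k,s)=\prod_{s<l<k}(I-hD(l)),\\
H(k,s)&=C(k)^{1/2}A(k)C(s)^{1/2}.
\end{align*}
With $u(k)=C(k)^{1/2}A(k)z(k)$, we have
\begin{equation}\label{eq:z}
z(k)=\Phi(k,-1)z(0)+\sum_{s<k}C(s)^{1/2}h\bar D\Phi(k,s)u(s).
\end{equation}
Hence $u=f+\cT u$, where $f(k)=C(k)^{1/2}A(k)\Phi(k,-1)z(0)$ and
\begin{equation}\label{eq:T}
(\cT u)(k)=\sum_{s<k}H(k,s)\,h\bar D\,\Phi(k,s)u(s).
\end{equation}

\begin{lem}\label{lem:gain}
Let Assumption~\ref{as:1} hold. Suppose there is $c$ such that, for every schedule, $0\le u\le f+\cT u$ implies $\|u\|_2\le c\|f\|_2$ whenever $u$ has finite support and $f\ge0$. Then the healthy state is GES. In particular, this is so if there is $\gamma<1$ with $\langle u,\cT u\rangle\le\gamma\|u\|_2^2$ for all schedules and all finitely supported $u\ge0$.~$\blacksquare$
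\end{lem}
\textit{Proof:} Apply the hypothesis to the truncations of the sequence $u$ in \eqref{eq:z}. Since $\|\Phi(k,s)\|\le(1-h\delta_{\min})^{k-s-1}$, we obtain $\|z\|_2^2\le c'\|z(0)\|^2$, with $c'>1$ independent of the schedule. We finish as in \cite{datko}. Shifted schedules are schedules, so the tails $w_k=\sum_{l\ge k}\|z(l)\|^2$ satisfy $w_k\le c'\|z(k)\|^2$. Thus $w_{k+1}\le(1-1/c')w_k$, and Lemma~\ref{lem:lin} applies. The last claim follows from $\|u\|_2^2\le\|u\|_2\|f\|_2+\gamma\|u\|_2^2$.~$\square$

The next lemma converts the bound on mixtures into a bound on transmission between different times.

\begin{lem}\label{lem:mix}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For $A\in\cA$, times $k_1,\dots,k_m$ (not necessarily distinct), weights $\nu_i>0$ and vectors $v_i\in\mathbb R^n$,
\begin{multline}\label{eq:mix}
\sum_{i,j}v_j^\top C(k_j)^{1/2}AC(k_i)^{1/2}v_i\\
\le R\sum_{i,j}\frac{\nu_j}{\nu_i}\,v_i^\top\bar D^{-1}D(k_j)v_i .
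\end{multline}
For equal weights the right side is at most $mR\sum_i\|v_i\|^2$. Moreover, $\|H(k,s)\|\le2R$ for all $k,s$.~$\blacksquare$
\end{lem}
\textit{Proof:} Let $Y=\sum_j\nu_j\bar D^{-1}D(k_j)$, and let $W$ be the block row with blocks $\sqrt{\nu_i}\,Y^{-1/2}C(k_i)^{1/2}$. Then
\[
WW^\top=\Big(\sum_j\nu_jD(k_j)\Big)^{-1}\sum_j\nu_jB(k_j).
\]
So the symmetric matrix $W^\top AW$ has spectral radius $\rho(WW^\top A)\le R$. Its quadratic form at the vector with blocks $\nu_i^{-1/2}Y^{1/2}v_i$ gives \eqref{eq:mix}. The second claim uses $D(k)\le\bar D$.

Finally, take $m=2$, $A=A(k)$ and nonnegative unit vectors. Dropping the terms with $i=j$ leaves $2v_2^\top H(k,s)v_1\le4R$. The norm of a nonnegative matrix is attained at such vectors.~$\square$

We also use the classical fact that the Volterra operator $g\mapsto\int_0^tg(s)\,ds$ on $L^2[0,1]$ has norm $2/\pi$ \cite{halmos}.

\section{Stability Analysis}\label{sec:stab}
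This section treats Objective~(i), with increasingly general healing rates.

\subsection{Common healing rate and fixed graph}

\begin{thm}\label{thm:common}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that the graph is fixed and that $D=\delta I$ for every strain. If $R<1-h\delta/2$, then the healthy state of \eqref{eq:dt} is GES.~$\blacksquare$
\end{thm}
In words, mutation at any speed gains at most a factor $1/(1-h\delta/2)$ over the worst constant mixture. The proof evaluates $R$ along a moving average of past infection rates. Filtered parameters have also been used in gain scheduling \cite{masubuchi}.

\textit{Proof:} We work with \eqref{eq:lin} and do not use the row sum bound in Assumption~\ref{as:1}. Adding a small multiple of $I$ to every $B$ increases $z$ and preserves the strict inequality on $R$. So we may assume that all $\beta_i$ are bounded away from zero.

Let $\theta=h\delta$, $q=1-\theta$ and $r=1-\theta/2$. Define
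\[
F(0)=C(0),\qquad F(k+1)=qF(k)+\theta C(k).
\]
We omit the argument $k$ and mark time $k+1$ by a plus sign. With $y=Az$, we have $z^+=qz+\theta Cy$. Set
\[
E=z^\top F^{-1}z,\qquad S=z^\top Az,\qquad U=y^\top Cy,
\]
and consider the Lyapunov function $V=(1+q)E-S$.

If $\tilde F$ is a convex combination of the matrices $C(k)$, then $\tilde F^{1/2}A\tilde F^{1/2}$ is symmetric with spectral radius at most $R$. Therefore
\begin{equation}\label{eq:ray}
v^\top Av\le R\,v^\top\tilde F^{-1}v\qquad\text{for all }v.
\end{equation}
In particular $0\le S\le RE$, and so $rE\le V\le2rE$.

The Cauchy--Schwarz inequality in each coordinate gives
\begin{equation}\label{eq:E}
E^+\le qE+\theta U.
\end{equation}
Since $A$ and $Cy$ are nonnegative, $S^+\ge q^2S+2q\theta U$. Together with \eqref{eq:E}, this yields
\begin{equation}\label{eq:one}
q^2S-S^++2qE^+-2q^2E\le0.
\end{equation}
Now apply \eqref{eq:ray} with $v=z+z^+$ and $\tilde F=(F+F^+)/2$. Using $z^\top Az^+=qS+\theta U$ on the left and Cauchy--Schwarz on the right,
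\[
S^++(1+2q)S+2\theta U\le2R(E+E^+).
\]
By \eqref{eq:E} and $2r=1+q$,
\begin{multline}\label{eq:two}
S^++(1+2q)S+\theta E^+-(1+3q)E\\ \le-2(r-R)(E+E^+).
\end{multline}
Add twice \eqref{eq:one} to $\theta$ times \eqref{eq:two}. The left side becomes $(1+q)^2(E^+-E)-(1+q)(S^+-S)=2r(V^+-V)$. Hence
\[
V^+-V\le-\frac{\theta(r-R)}{r}E\le-\frac{\theta(r-R)}{2r^2}V .
\]
As $V$ is uniformly comparable to $\|z\|^2$, Lemma~\ref{lem:lin} gives GES.~$\square$

The loss $h\delta/2$ is entirely due to sampling.

\begin{cor}\label{cor:ct}
Consider \eqref{eq:ct} with a fixed symmetric $A\ge0$, with $D=\delta I$, $\delta>0$, and with measurable $B(t)$ in a compact set of nonnegative diagonal matrices. The healthy state is GES, uniformly over $B(\cdot)$, if and only if $R<1$.~$\blacksquare$
\end{cor}
\textit{Proof:} As in Lemma~\ref{lem:lin}, it suffices to treat $\dot z=\delta(CAz-z)$. Uniform exponential stability forces every convex combination of the modes to be Hurwitz \cite[Section~4]{aitrami}, so $R<1$ is necessary.

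Conversely, make the rates positive as above and let $\dot F=\delta(C-F)$ with $F(0)=C(0)$. Then $\dot S=2\delta(U-S)$ and
\[
\dot E=\delta\big(U-E-\|C^{1/2}(y-F^{-1}z)\|^2\big).
\]
So $V=2E-S$ satisfies $E\le V\le 2E$ and $\dot V\le-2\delta(E-S)\le-\delta(1-R)V$.~$\square$

Since $\delta$ is arbitrary, the largest growth rate of $\dot z=B(t)Az$ equals the maximum of $\rho(BA)$ over mixtures. For instance, let $A$ be the adjacency matrix of a graph with clique number $\varpi$, and let strain $i$ infect only agent $i$, at rate one. That maximum is then the maximum of $y^\top Ay$ over the unit simplex, which is $1-1/\varpi$ by the Motzkin--Straus theorem \cite{motzkin}.

\subsection{Constant healing rates}

\begin{thm}\label{thm:const}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that all strains have the same $D$. Each of the following implies that the healthy state of \eqref{eq:dt} is GES:
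\begin{enumerate}
\item[i)] $K=1$ and $R<1/2$;
\item[ii)] $R\,(\sqrt{\ln K}+8)<1$;
\item[iii)] the graph is fixed and $R\big((\frac\pi4+\epsilon)\sqrt{\ln K}+c_\epsilon\big)<1$, where $\epsilon>0$ is arbitrary and $c_\epsilon$ depends only on $\epsilon$.~$\blacksquare$
\end{enumerate}
\end{thm}
Thus unequal healing rates cost only the square root of the number of time scales they span. Parts i) and ii) use only equal mixtures of two strains, so for finitely many strains and graphs they reduce to finitely many eigenvalue tests.

\textit{Proof:} The diagonal factor in \eqref{eq:T} is now $G(k-s)$, where $G(\tau)=hD(I-hD)^{\tau-1}$. Let $\|u\|_2=1$, and define a unit vector $b$ by $b_i^2=\sum_su_i(s)^2$. Split $\cT$ according to the lag $k-s$. Lemma~\ref{lem:mix} gives
\[
\|\cT u\|_2\le2R\sum_{j\ge0}g_j,\qquad g_j=\|G(j+1)b\|.
\]
If $K=1$ the sum equals one, and i) follows from Lemma~\ref{lem:gain}.

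For ii), let $\theta_-=h\delta_{\min}$ and $\theta_+=h\delta_{\max}$. The terms with $j\le\lceil1/\theta_+\rceil$ sum to at most $3$. For $j>1/\theta_-$, the function $\theta(1-\theta)^j$ decreases on $[\theta_-,1]$, so these terms sum to at most $1$. With $q_i=1-h\delta_i$,
\[
\sum_jjg_j^2=\sum_ib_i^2\frac{q_i^2}{(1+q_i)^2}\le\frac14 .
\]
The remaining indices satisfy $\sum1/j\le\ln K$. By Cauchy--Schwarz they contribute at most $\frac12\sqrt{\ln K}$. Hence $\|\cT\|\le R(\sqrt{\ln K}+8)$, and Lemma~\ref{lem:gain} applies. Part iii) is proved in the Appendix.~$\square$

\subsection{Mutating healing rates}
When the healing rates also depend on the strain, Lemma~\ref{lem:mix} and \eqref{eq:T} give
\begin{equation}\label{eq:crude}
\|\cT\|\le2RK.
\end{equation}
So $R<1/(2K)$ is sufficient. This can be improved by an unbounded factor.

\begin{thm}\label{thm:mut}
There is an absolute constant $c_0>0$ such that, under Assumptions~\ref{as:1} and~\ref{as:2} and for $K\ge2$, the healthy state of \eqref{eq:dt} is GES if $R<c_0\sqrt{\ln K}/K$. If the graph is fixed, then $R<c_0(\ln K)/K$ suffices.~$\blacksquare$
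\end{thm}
\textit{Proof:} This is proved in the Appendix.~$\square$

\section{Persistent Mutating Epidemics}\label{sec:low}
We turn to Objective~(ii).

\subsection{Two agents}
\begin{thm}\label{thm:two}
For every $h\delta\in(0,1]$ there is a two-agent system in the class of Theorem~\ref{thm:common} with $R=1-h\delta/2$ whose healthy state is not GES. For every $R$ with $1-h\delta/2<R\le1/(2h\delta)$, there is one in which the virus persists.~$\blacksquare$
\end{thm}
\textit{Proof:} Keep $\theta=h\delta$ and $q=1-\theta$. Join the agents by an edge of weight one, and use the strains $B=2R\delta\diag(1,0)$ and $B=2R\delta\diag(0,1)$. Assumption~\ref{as:1} holds since $2R\theta\le1$. A mixture has reproduction number $2R\sqrt{\nu(1-\nu)}$, whose maximum is $R$. The two state matrices are
\[
M_1=\begin{bmatrix}q&2R\theta\\0&q\end{bmatrix},\qquad
M_2=\begin{bmatrix}q&0\\2R\theta&q\end{bmatrix}.
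\]
At $R=1-\theta/2$ we have $2R\theta=1-q^2$, so $M_2M_1$ fixes $(q,1)^\top$. For $q>0$ this product is a positive matrix whose spectral radius increases strictly with $R$. Apply Lemma~\ref{lem:lin}.~$\square$

Each of these strains has reproduction number zero. So no positive bound on the pointwise reproduction numbers can replace the bound on mixtures.

The remaining examples are built in continuous time, with parameters that are periodic and constant on slots of length $\eta$. It suffices to find an exponentially growing solution of
\begin{equation}\label{eq:ode}
\dot z=(B(t)A(t)-D(t))z .
\end{equation}
Indeed, hold each slot for $\lfloor\eta/h\rfloor$ steps. As $h\to0$, the product of the $M(k)$ over a period converges to the monodromy matrix of \eqref{eq:ode}. For all sufficiently small $h$, Assumption~\ref{as:1} then holds and Lemma~\ref{lem:lin} gives persistence.

\subsection{Constant healing rates}
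\begin{thm}\label{thm:constlow}
In each case below there are systems with symmetric contact matrices and strain-independent $D$ in which the virus persists for all sufficiently small $h$:
\begin{enumerate}
\item[i)] $K=1$ and $R\le1/2+\epsilon$, for any given $\epsilon>0$;
\item[ii)] $R\le(1+o(1))/\sqrt{\ln K}$, as $K\to\infty$;
\item[iii)] the graph is fixed and $R\le(4/\pi+o(1))/\sqrt{\ln K}$, as $K\to\infty$.~$\blacksquare$
\end{enumerate}
\end{thm}
In these examples the virus visits groups of agents in turn. Each group contains all healing time scales. From the group visited $\tau$ time units ago, the current group meets mainly the agents whose healing time is about $\tau$. The schedule collects a contribution from every scale, while a mixture must divide its weight among the groups.

\textit{Proof:} \emph{Construction.} Let $\Delta$ be an $L\times L$ diagonal matrix with extreme entries $1$ and $K$. Put $b=L^{-1/2}(1,\dots,1)^\top$ and
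\[
\phi(\tau)=\Delta e^{-\tau\Delta}b,\qquad w(\tau)=\phi(\tau)/\|\phi(\tau)\| .
\]
For $0<\tau_0<\tau_1$, define
\[
\Gamma=\int_{\tau_0}^{\tau_1}\|\phi(\tau)\|\,d\tau,\qquad
\chi=\max_{\tau\in[\tau_0,\tau_1]}b^\top w(\tau).
\]
Fix $\gamma>1/\Gamma$. Let $\mathcal J$ be the set of integers $j$ with $\eta j\in[\tau_0,\tau_1]$, where $\eta$ is so small that
\[
\lambda:=\gamma e^{-\eta K}\eta\sum_{j\in\mathcal J}\|\phi(\eta j)\|>1 .
\]
Let $J=\max\mathcal J$. Take $P>2J$ groups, indexed modulo $P$, each with $L$ agents and healing matrix $\Delta$. Strain $p$ has infection matrix $\Delta$ on group $p$ and zero elsewhere. For $j\in\mathcal J$, the matrix $A_p$ has the block $\gamma\,b\,w(\eta j)^\top$ in position $(p,p-j)$ and its transpose in position $(p-j,p)$. Its other blocks vanish.

In slot $p$ we use strain $p$. For i) and ii) we use the graph $A_p$ in that slot. For iii) we always use $A=\sum_pA_p\ge A_p$.

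\emph{Growth.} Start \eqref{eq:ode} from a positive vector, and let $\xi_p$ be the state of group $p\bmod P$ at the end of slot $p$. Since $\dot z_i\ge-\delta_iz_i$, the state of group $p-j$ is at least $e^{-\eta j\Delta}\xi_{p-j}$ throughout slot $p$. So, for $p\ge J$,
\[
\xi_p\ge\gamma e^{-\eta K}\eta\,\Delta b\sum_{j\in\mathcal J}w(\eta j)^\top e^{-\eta j\Delta}\xi_{p-j}.
\]
By induction, $\xi_p\ge c\lambda^{\lfloor p/J\rfloor}\Delta b$ for some $c>0$.

\emph{Mixtures.} A mixture with probabilities $\nu_p$ has $D^{-1}B=\nu_pI$ on group $p$. On the graph $A$, its reproduction number is the maximum of
\begin{equation}\label{eq:form}
2\gamma\sum_p\sum_{j\in\mathcal J}\sqrt{\nu_p\nu_{p-j}}\,(b^\top v_p)\,(w(\eta j)^\top v_{p-j})
\end{equation}
over vectors $v_p\ge0$ with $\sum_p\|v_p\|^2=1$. On the graph $A_p$ only one value of $p$ occurs. In that case Cauchy--Schwarz bounds \eqref{eq:form} by
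\begin{equation}\label{eq:Rvar}
2\gamma\sqrt{\nu_p(1-\nu_p)}\,\|v_p\|\sqrt{1-\|v_p\|^2}\le\gamma/2 .
\end{equation}

For the graph $A$, let $\alpha_p=b^\top v_p$ and $\alpha'_p=\|v_p-\alpha_pb\|$. Then $\|\alpha\|^2+\|\alpha'\|^2=1$ and $w(\eta j)^\top v_p\le\chi\alpha_p+\alpha_p'$. Let $Z$ be the $P\times P$ matrix with entries $Z_{p,p-j}=\sqrt{\nu_p\nu_{p-j}}$ for $j\in[J]$ and zeros elsewhere. Then \eqref{eq:form} is at most
\[
2\gamma\,\alpha^\top Z(\chi\alpha+\alpha')\le\gamma(1+2\chi)\|Z\|.
\]
Some $J$ consecutive groups have total weight at most $J/P$. Relabel cyclically so that they are $0,\dots,J-1$. These rows of $Z$ have Frobenius norm at most $\sqrt{J/P}$. The rest of $Z$ is strictly lower triangular. It is entrywise dominated by the matrix of the Volterra operator compressed to normalized indicators of consecutive intervals of lengths $\nu_p$ (omitting groups of weight zero). Hence, on the fixed graph,
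\begin{equation}\label{eq:Rfix}
R\le\gamma(1+2\chi)\big(2/\pi+\sqrt{J/P}\big).
\end{equation}

\emph{Choice of parameters.} For i), take $L=1$ and $\Delta=1$. Then $\Gamma=e^{-\tau_0}-e^{-\tau_1}$ can be made arbitrarily close to one, and \eqref{eq:Rvar} gives the claim.

For ii) and iii), give $\Delta$ the entries $K^{(\ell-1)/(L-1)}$, $\ell\in[L]$. Take $\tau_0=(\ln K)/K$ and $\tau_1=1/\ln K$. As $L\to\infty$, uniformly on $[\tau_0,\tau_1]$,
\begin{align*}
\|\phi(\tau)\|^2&\to\frac1{\tau^2\ln K}\int_\tau^{K\tau}se^{-2s}\,ds,\\
b^\top\phi(\tau)&\to\frac1{\ln K}\int_1^Ke^{-\delta\tau}\,d\delta\le\frac1{\tau\ln K}.
\end{align*}
The first integral is over an interval containing $[1/\ln K,\ln K]$, so it is $1/4-o(1)$ as $K\to\infty$. Choosing $L$ large for each $K$, we get
\[
\Gamma\ge(\tfrac12-o(1))\sqrt{\ln K},\qquad \chi=O(1/\sqrt{\ln K}).
\]
We can therefore take $\gamma=(2+o(1))/\sqrt{\ln K}$. Now \eqref{eq:Rvar} gives ii), and \eqref{eq:Rfix} with $P\ge KJ$ gives iii).~$\square$

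\subsection{Mutating healing rates}
\begin{thm}\label{thm:mutlow}
For every $K\ge2$ there is a system with a fixed undirected graph and $R\le20\ln(1+K)/\lfloor K\rfloor$, and one with time-varying undirected graphs and $R\le10\sqrt{\ln(1+K)}/\lfloor K\rfloor$, in which the virus persists for all sufficiently small $h$.~$\blacksquare$
\end{thm}
\textit{Proof:} Let $J=\lfloor K\rfloor$ and $\gamma=5/J$, and index the agents modulo $2J+1$. Under strain $p$, we set $\beta_p=K$ and all other infection rates to zero. Agents $p-1,\dots,p-J$ heal at rate $1$, and all others at rate $K$. Let $A_p$ be the star joining $p$ to $p-1,\dots,p-J$ with weight $\gamma$. Use slots of length $1/K$. In slot $p$, use strain $p$ with either $A_p$ or the complete graph $A=\sum_pA_p$.

Define $\xi_p$ as before. Agent $p-j$ heals at rate $1$ in slots $p-j+1,\dots,p$, so
\[
\xi_p\ge(1-e^{-1})e^{-1}\gamma\sum_{j=1}^J\xi_{p-j}.
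\]
Since $5(1-e^{-1})e^{-1}>1$, the solution grows exponentially.

In a mixture $\nu$, let $\sigma_p=\nu_{p-J}+\dots+\nu_p$. The ratio $c_p=\beta_p/\delta_p$ is at most one, and
\[
c_p=\frac{K\nu_p}{1+(K-1)\sigma_p}\le\frac{2\nu_p}{1/K+\sigma_p}.
\]
Split the agents into two arcs of at most $J+1$ consecutive indices. On each arc, $\sigma_p$ is at least the partial sum of $\nu$ from the start of the arc to $p$. Hence
\[
\sum_pc_p\le4\int_0^1\frac{ds}{1/K+s}=4\ln(1+K).
\]
The reproduction number is at most $\gamma\sum_pc_p$ on $A$. On $A_p$ it equals $\gamma(c_p\sum_{j\in[J]}c_{p-j})^{1/2}$. Both bounds follow.~$\square$

\subsection{Directed graphs}
Assumption~\ref{as:2} cannot be dropped. Take the fixed directed ring $a_{p,p-1}=1$ on $n\ge3$ agents, with $D=I$. Let strain $p$ have $\beta_p=5$ and all other infection rates zero. With slots of length one, $\xi_p\ge5(1-e^{-1})e^{-1}\xi_{p-1}$, so the virus persists for small $h$. However, $R=\max_\nu5(\prod_p\nu_p)^{1/n}=5/n$.

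\section{Conclusion}\label{sec:con}
The homogeneity assumption in \cite[Theorem~1]{source} can be removed without limiting the speed of mutation, provided that mixtures of strains are tested against the thresholds in Table~\ref{tab}. These thresholds do not depend on the size of the network, and periodic examples show that they are sharp in the stated sense.

Several questions remain. We have not found the leading constants for mutating healing rates. Apart from Theorem~\ref{thm:two}, our examples use many agents and small $h$, so better thresholds may hold when $n$ or $h$ is prescribed. It would also be of interest to know how a latent period changes the exact criterion of Corollary~\ref{cor:ct}.

\begin{thebibliography}{15}
\bibitem{source} P.~E. Par\'e, S.~Gracy, H.~Sandberg, and K.~H. Johansson, ``Data-driven distributed mitigation strategies and analysis of mutating epidemic processes,'' arXiv:2008.07317, 2020.
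\bibitem{pare18} P.~E. Par\'e, C.~L. Beck, and A.~Nedi\'c, ``Epidemic processes over time-varying networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, pp.~1322--1334, 2018.
\bibitem{aitrami} M.~Ait Rami, V.~S. Bokharaie, O.~Mason, and F.~R. Wirth, ``Stability criteria for SIS epidemiological models under switching policies,'' \emph{Discrete Contin. Dyn. Syst. B}, vol.~19, 2014; arXiv:1306.0135.
\bibitem{bokharaie} V.~S. Bokharaie, O.~Mason, and F.~Wirth, ``Spread of epidemics in time-dependent networks,'' in \emph{Proc. MTNS}, 2010, pp.~1717--1719.
\bibitem{gracy} S.~Gracy, P.~E. Par\'e, H.~Sandberg, and K.~H. Johansson, ``Analysis and distributed control of periodic epidemic processes,'' arXiv:1911.09175.
\bibitem{mier} J.~Mierczy\'nski, ``Instability in linear cooperative systems of ordinary differential equations,'' arXiv:1412.7070.
\bibitem{gurvits} L.~Gurvits, R.~Shorten, and O.~Mason, ``On the stability of switched positive linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~1099--1103, 2007.
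\bibitem{fainshil} L.~Fainshil, M.~Margaliot, and P.~Chigansky, ``On the stability of positive linear switched systems under arbitrary switching laws,'' \emph{IEEE Trans. Autom. Control}, vol.~54, pp.~897--899, 2009.
\bibitem{bn09} V.~D. Blondel and Y.~Nesterov, ``Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2009.
\bibitem{bn05} V.~D. Blondel and Y.~Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, 2005.
\bibitem{ddz} J.-F. Delmas, D.~Dronnier, and P.-A. Zitt, ``Effective reproduction number: convexity, invariance and cordons sanitaires,'' arXiv:2110.12693, 2021.
\bibitem{datko} R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, 1972.
\bibitem{halmos} P.~R. Halmos, \emph{A Hilbert Space Problem Book}, 2nd ed. Springer, 1982.
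\bibitem{masubuchi} I.~Masubuchi and I.~Kurata, ``Gain-scheduled control via filtered scheduling parameters,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{motzkin} T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, pp.~533--540, 1965.
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:const}, part iii):}
The idea is to apply Lemma~\ref{lem:mix} to $m$ times chosen so that, seen from any one of them, all later ones have almost the same lag.

Fix an integer $m\ge4$ and a finitely supported $u\ge0$ with $\|u\|_2=1$. Put $\tau_0=m/\theta_+\ge m$ and $\tau_1=1/\theta_-$. As in part ii), $\sum_{\tau<\tau_0}\|G(\tau)\|\le m$ and $\sum_{\tau>\tau_1}\|G(\tau)\|\le1$. So
\begin{equation}\label{eq:split}
\langle u,\cT u\rangle\le2R(m+1)+Q,
\end{equation}
where $Q$ is the sum of $u(k)^\top H(k,s)G(k-s)u(s)$ over $\tau_0\le k-s\le\tau_1$.

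Extend $u$ and $C$ to real arguments by rounding down, with $u=0$ and $C=C(0)$ at negative times. Then $Q$ is the integral of $u(t)^\top H(t,s)G(\tau)u(s)$ over the real pairs $(s,t)$ with $\tau:=\lfloor t\rfloor-\lfloor s\rfloor\in[\tau_0,\tau_1]$. These pairs satisfy
\begin{equation}\label{eq:lag}
\tau_0/2\le t-s\le2\tau_1,\qquad \tau-1\ge(1-2/m)(t-s).
\end{equation}

For $p\in\mathbb R$, $\sigma>0$ and $i\in[m]$, let $\sigma_i=\sigma m^{-i}$ and $t_i=p-\sigma_i$. Fix $i<j$ and substitute $(s,t)=(t_i,t_j)$. Then
\[
ds\,dt=(t-s)\,dp\,\frac{d\sigma}\sigma,\qquad(1-1/m)\sigma_i\le t-s\le\sigma_i .
\]
By \eqref{eq:lag}, only $\sigma\in\Omega:=[\tau_0,m^m\tau_1]$ contributes. Write
\[
\Lambda=\int_\Omega\frac{d\sigma}{\sigma}\le\ln K+m\ln m.
\]
Let $\omega=1-3/m$ and $\Psi(\sigma)=\sigma hD\,e^{-\sigma hD}$. From $G(\tau)\le hDe^{-(\tau-1)hD}$ and \eqref{eq:lag}, we get $(t-s)G(\tau)\le\omega^{-1}\Psi(\omega\sigma_i)$. Thus, for every $i<j$,
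\begin{equation}\label{eq:pair}
\omega Q\le\int_\Omega\int_{\mathbb R}u(t_j)^\top H(t_j,t_i)\Psi(\omega\sigma_i)u(t_i)\,dp\,\frac{d\sigma}\sigma .
\end{equation}

Choose nonnegative unit vectors $\xi,\zeta\in\mathbb R^m$ that maximize $N_m=\sum_{i<j}\xi_i\zeta_j$. The number $N_m/m$ is the norm of an integral operator whose step kernel converges in $L^2$ to the Volterra kernel. Hence $N_m/m\to2/\pi$.

Apply Lemma~\ref{lem:mix}, with equal weights, to the entrywise maxima
\[
v_i=\max\{\lambda\xi_i\Psi(\omega\sigma_i)u(t_i),\ \lambda^{-1}\zeta_iu(t_i)\},
\]
where $\lambda^2=2\sqrt\Lambda$. The graph is fixed and symmetric, and all terms are nonnegative, so
\begin{multline*}
2\sum_{i<j}\xi_i\zeta_j\,u(t_j)^\top H(t_j,t_i)\Psi(\omega\sigma_i)u(t_i)\\
\le mR\sum_i\Big(\lambda^2\xi_i^2\|\Psi(\omega\sigma_i)u(t_i)\|^2+\frac{\zeta_i^2}{\lambda^2}\|u(t_i)\|^2\Big).
\end{multline*}
Integrate over $p\in\mathbb R$ and $\sigma\in\Omega$. On the left use \eqref{eq:pair}. On the right use $\int_0^\infty\|\Psi(\sigma)v\|^2d\sigma/\sigma=\|v\|^2/4$. This gives
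\[
2\omega N_mQ\le mR\big(\lambda^2/4+\Lambda/\lambda^2\big)=mR\sqrt\Lambda .
\]
Choose $m$, depending only on $\epsilon$, so that $m/(2\omega N_m)\le\pi/4+\epsilon$. Then \eqref{eq:split} yields $\langle u,\cT u\rangle\le R((\pi/4+\epsilon)\sqrt{\ln K}+c_\epsilon)$, and Lemma~\ref{lem:gain} completes the proof.~$\square$

\subsection*{Proof of Theorem~\ref{thm:mut}:}
By \eqref{eq:crude}, we may assume that $K$ exceeds a large absolute constant. Let $\mu=h\delta_{\min}\le1/K$, so that $h\bar D\le K\mu I$. (If $D$ happens to be the same for all strains, Theorem~\ref{thm:const} already applies, so take $\bar D=\delta_{\max}I$.) Set
\[
m=\lfloor\tfrac14\log_2K\rfloor,\qquad N=\lceil K^{-1/4}/\mu\rceil .
\]
Then $4^m\le\sqrt K$ and $K^{-1/4}\le N\mu\le2K^{-1/4}$. Let $m'=m$ if the graph is fixed, and $m'=1$ otherwise. It suffices to prove GES when
\begin{equation}\label{eq:hyp}
R\le\sqrt{mm'}/(24K).
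\end{equation}

Say that agent $j$ is \emph{fast} at time $l$ if $\delta_j(l)>\sqrt K\delta_{\min}$. Call $(j,s)$ \emph{good} if $j$ is fast at no more than $N/(6m)$ of the times in $[s,s+N)$, and \emph{bad} otherwise. Divide time into consecutive blocks of length $N$, and let $k^*$ be the first time in the block of $k$. A triple $(j,s,k)$ with $s<k$ is \emph{regular} if
\begin{enumerate}
\item[a)] $k^*>s$;
\item[b)] $(j,s)$ is good;
\item[c)] $(j,k^*)$ is good; and
\item[d)] $j$ is not fast at time $k$.
\end{enumerate}
Write $\Phi=\Phi^{\rm r}+\Phi^{\rm i}$, where $\Phi^{\rm r}$ keeps the diagonal entries $\Phi_j(k,s)$ of regular triples. Let $\cT=\cT^{\rm r}+\cT^{\rm i}$ be the corresponding splitting of \eqref{eq:T}.

\emph{Irregular part.} If $(j,t)$ is bad, then for large $K$,
\[
\Phi_j(t+N,t)\le\exp\big(1-K^{1/4}/(6m)\big)\le1/K .
\]
So, for $s\le t$, the sum of $\Phi_j(k,s)$ over $k\ge t$, $k>s$, is at most $N+1/(K\mu)\le2N$.

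Fix $j$ and $s$, and sum $\Phi_j(k,s)$ over the $k$ for which a condition fails. Failures of a) contribute at most $N$. Failures of b) contribute at most $2N$. Among the remaining $k$, failures of c) contribute at most $2N$, by taking $t$ to be the first bad block start after $s$. Failures of d) contribute at most $1/(\sqrt K\mu)\le N$, because $\sum_k\Phi_j(k,s)h\delta_j(k)\le1$ by telescoping. Thus $\sum_k\Phi^{\rm i}_j(k,s)\le6N$.

Since $\Phi^{\rm i}(k,s)\le(1-\mu)^{k-s-1}I$, Lemma~\ref{lem:mix} and Cauchy--Schwarz give
\[
\|(\cT^{\rm i}u)(k)\|^2\le(2RK)^2\mu\sum_{s<k}u(s)^\top\Phi^{\rm i}(k,s)u(s).
\]
Summing over $k$, we obtain
\begin{equation}\label{eq:irr}
\|\cT^{\rm i}\|\le2RK\sqrt{6N\mu}\le7RK^{7/8}.
\end{equation}

\emph{Regular part.} Let $\Pi$ be the projection that sets $u_j(s)$ to zero when $(j,s)$ is bad. By b), $\cT^{\rm r}=\cT^{\rm r}\Pi$. We now bound $\Pi\cT^{\rm r}$.

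Fix a block $\mathcal I$ and a later block $\mathcal I'$. Let $u\ge0$ be supported on $\mathcal I$, and let $v=\Pi v\ge0$ be supported on $\mathcal I'$. Let $\Sigma$ be the sum of
\begin{equation}\label{eq:term}
v_i(k)H_{ij}(k,s)u_j(s)
\end{equation}
over all $i$ and all regular $(j,s,k)$ with $s\in\mathcal I$ and $k\in\mathcal I'$.

Draw $m$ times from $\mathcal I$ and $m'$ times from $\mathcal I'$, uniformly and independently. Rank the samples in time order, breaking ties arbitrarily, and give the sample of rank $\ell$ the weight $2^\ell$. Attach to each sample the vector $u(s)$ or $v(k)$, but erase its entry $j$ if agent $j$ is fast at some sample of higher rank. Apply \eqref{eq:mix} to these data with $A=A(k)$, where $k$ is a sample from $\mathcal I'$. By the choice of $m'$, this matrix is the same for all such samples.

On the right side of \eqref{eq:mix}, the square of a surviving entry has coefficient at most $R(2+4^m/\sqrt K)\le3R$. So the expectation of that side is at most
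\[
3R\,(m\|u\|_2^2+m'\|v\|_2^2)/N .
\]
For the left side, condition on one sample from $\mathcal I$ being $s$ and one from $\mathcal I'$ being $k$, and consider a nonzero term \eqref{eq:term} of $\Sigma$. By d), the sample $k$ does not erase $u_j(s)$. By b) and c), each other sample erases it with probability at most $1/(6m)$. Since $(i,k)$ is good, each other sample from $\mathcal I'$ erases $v_i(k)$ with probability at most $1/(6m)$. The term therefore survives with probability at least $1/2$.

Each pair of samples occurs twice in \eqref{eq:mix}, so the left side has expectation at least $mm'\Sigma/N^2$. Compare the two sides, and optimize over the rescaling $(u,v)\mapsto(\lambda u,v/\lambda)$. The result is
\[
\Sigma\le6RN\|u\|_2\|v\|_2/\sqrt{mm'} .
\]
If $\mathcal I'$ lies $d\ge1$ blocks after $\mathcal I$, then $\Phi_j(k,s)\le(1-\mu)^{(d-1)N}$. Also $N\sum_{d\ge1}(1-\mu)^{(d-1)N}\le N+1/\mu\le2/\mu$. Summing over $d$ and using \eqref{eq:hyp},
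\begin{equation}\label{eq:reg}
\|\Pi\cT^{\rm r}\|\le12RK/\sqrt{mm'}\le1/2 .
\end{equation}

\emph{Combining the bounds.} Let $0\le u\le f+\cT u$, with $u$ finitely supported, and put $g=\|f\|_2+\|\cT^{\rm i}\|\|u\|_2$. By \eqref{eq:reg}, $\|\Pi u\|_2\le g+\frac12\|\Pi u\|_2$, so $\|\Pi u\|_2\le2g$. The bound \eqref{eq:crude} also holds for $\cT^{\rm r}$, and hence
\[
\|u\|_2\le g+2RK\|\Pi u\|_2\le(1+4RK)g .
\]
By \eqref{eq:hyp} and \eqref{eq:irr}, $(1+4RK)\|\cT^{\rm i}\|=O(K^{-1/8}\ln^2K)$, which is at most $1/2$ for large $K$. Therefore $\|u\|_2\le2(1+4RK)\|f\|_2$, and Lemma~\ref{lem:gain} gives GES.~$\square$

\end{document}
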